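# A Minimum-Cut Law for SPSA-Based Tracking over Undirected Noisy Networks under Unknown-but-Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $n$ sensors tracks the drifting common minimum point of its local losses. Each sensor measures values of its own loss with unknown-but-bounded errors. Over randomly appearing links it sees only Gaussian-noisy copies of its neighbors' estimates. We determine, up to a factor $n^{o(1)}$, the smallest mean-square error that any algorithm can attain on an arbitrary undirected network. The answer is a minimum cut that adds the sensing information inside a set of sensors to the link quality across its boundary. The losses are smooth and strongly convex on known subspaces, the dimension and the family of subspaces are fixed, and the sensors know the network and share a random seed. The bounds match when the drift is slow relative to an explicit latency. The main tool is a protocol that sums real numbers with nearly the least possible energy, even when no single link can carry a bit. Algorithms that relay linearly, including SPSA-based consensus, are limited by effective resistance instead and can lose a factor $n^{1/3-o(1)}$.**

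***Index Terms*—Distributed tracking, SPSA, consensus, unknown-but-bounded disturbances, noisy links, minimax error, minimum cut, expander decomposition.**

## I. Introduction

Simultaneous perturbation stochastic approximation (SPSA) [2] estimates a gradient from two values of a loss. Its random test directions let it tolerate measurement errors that are merely bounded, and with a constant step size it can follow a drifting minimum [3]. Granichin, Erofeeva, Ivanskiy and Jiang [1] combined SPSA with the local voting protocol [4] for networks in which no sensor can locate the minimum alone. Their links appear at random, within a cost budget, and carry noisy copies of the sensors' estimates. That paper and its successors, such as [5], analyze particular algorithms. The bound in [1] is expressed through the spectrum of the averaged Laplacian.

This leaves open how well such a network can track, and which property of the network decides it. Two features make the question hard. First, a sensor can transmit nothing but its estimate, so it pays for every signal with estimation error, as in Witsenhausen's problem [6]. Second, the drift sets a deadline, and a link may deliver far less than one bit before its information is out of date. Coding on separate links is then useless, while analog forwarding accumulates noise.

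For a single observer, minimax rates are known in stationary gradient-free optimization [7] and in several models of drift [8], [9]. For linear network algorithms, the effect of noise is described by Laplacian spectra and effective resistances [10]–[13]. Cut-set lower bounds for noisy network computation appear in [14], [15]. Nearly optimal averaging and multicast schemes are known for special geometries, such as grids and random placements [16]–[18]. Interactive coding [19] applies to general graphs, but it protects each link separately. The recent paper [20] optimizes over all causal estimation schemes, for a noiseless plant at high signal-to-noise ratio. We know of no earlier result that approaches the cut-set bound for a single real number on an arbitrary undirected network of weak links, or that identifies the optimal error in the model of [1].

**Contributions.** We work with symmetric Gaussian links, a known network, a shared seed, and losses with known curvature bounds.

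1. We bound the optimal tracking error from below and above in terms of one cut function (Theorem 1). For slow drift the bounds differ by a factor $n^{o(1)}$, uniformly over all topologies, link qualities and noise levels.
2. We bound the error of every algorithm with linear relays from below by an effective resistance, whatever its gains and memory (Theorem 2).
3. We show that an undirected Gaussian network with minimum cut at least one can compute a sum with $n^{o(1)}$ unit-energy symbols per sensor (Theorem 3). The protocol alternates power-controlled local voting with digital regeneration. It uses expander decompositions and hierarchies [21], [22], heavy-path decomposition [23] and subtractive dither [24].

Sections II and III set up the problem. Section IV gives the algorithm, the assumptions and the theorems, and Section V applies them to topology design. The proofs are in the Appendix.

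## II. Preliminaries

Let $\mathcal N=\{1,\dots,n\}$, $n\ge2$, and $\ell=1+\lceil\log_2n\rceil$. For a random vector $X$, write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

### A. Concepts of Graph Theory

An undirected network is given by *conductances* $a_{ij}=a_{ji}\ge0$. For disjoint sets put $a(S,S')=\sum_{i\in S,j\in S'}a_{ij}$, and put $a(\partial S)=a(S,\mathcal N\setminus S)$. The Dirichlet form is
$$\mathcal D(\varphi)=\sum_{i<j}a_{ij}(\varphi_i-\varphi_j)^2 .$$
The *effective resistance* $\mathcal R(i,I)$ between a sensor $i$ and a set $I\not\ni i$ is the reciprocal of the minimum of $\mathcal D(\varphi)$ over $\varphi:\mathcal N\to[0,1]$ with $\varphi_i=0$ and $\varphi=1$ on $I$.

### B. Network Topology Constraints

At each step the link from $j$ to $i$ is active with probability $p_{ij}$. Its noise level is $\sigma_{ij}>0$, and its conductance is
$$a_{ij}=p_{ij}/\sigma_{ij}^2 .$$
Let $p_{\min}$ be the least positive $p_{ij}$, or $1$ if there are no links. If one use of the link costs $c_{ij}$, an averaged budget $Q$ per sensor means $\sum_jc_{ij}p_{ij}\le Q$. The theorems hold for arbitrary probabilities, so the budget is needed only in Section V.

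## III. Distributed Tracking

### A. Non-stationary Losses

Sensor $i$ has a loss $f^i_t:\mathbb R^d\to\mathbb R$. All losses have a common minimum point $\theta_t$ in the ball $\mathbb B=\{\|x\|\le R\}$. At time $t$ the sensor chooses a point $x^i_t$ with $\|x^i_t\|\le2R$ and measures
$$y^i_t=f^i_t(x^i_t)+v^i_t .$$
The *environment* is the whole sequence $(f^i_t,\theta_t,v^i_t)$. It may be deterministic or random.

### B. Communication Network

Sensor $j$ holds an estimate $\widehat\theta^j_t$. If the link from $j$ to $i$ is active, sensor $i$ receives
$$\tilde\theta^{ij}_t=\widehat\theta^j_t+w^{ij}_t$$
and knows who sent it. There is no other communication.

An *algorithm* specifies $x^i_t$ and $\widehat\theta^i_t$ as arbitrary measurable functions of a shared random seed and of the data of sensor $i$ before time $t$. It may depend on all parameters of the model. Its error is
$$L=\sup_{\text{environments}}\ \limsup_{t\to\infty}\ \max_i\|\widehat\theta^i_t-\theta_t\|_2 ,$$
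and $L_{\rm opt}$ is the infimum of $L$ over all algorithms.

### C. Example

In multi-target tracking, $\theta_t$ stacks the positions of the targets. The loss of a sensor depends only on the targets in its range, or on certain projections of their positions. It is curved on a subspace of $\mathbb R^d$ and flat in the other directions. A pure relay has $f^i_t\equiv0$.

## IV. Main Result

### A. SPSA-Based Algorithm with Signaling

The sensors are divided into clusters. Each cluster has a root $o$ and a spanning tree, in which $\pi(i)$ is the parent of $i$. The clusters are arranged in generations, and each is either a *leader* or a *follower*. Appendix C specifies this structure and all parameters.

Sensor $i$ stores a *base point* $z^i\in\mathbb B$, initially zero. Time is divided into epochs of $T$ steps, the first of which starts at a uniformly random time in $\{1,\dots,T\}$. An epoch has three stages.

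*1) Sensing.* For $T/2$ steps, $\widehat\theta^i_t=z^i$. Sensor $i$ averages messages from each neighbor $j$ into a reading $\tilde z^{ij}$.

A member of a leader draws independent uniform vectors $\Delta^i_s\in\{\pm1\}^d$. It measures at $z^i-\beta\Delta^i_s$ and $z^i+\beta\Delta^i_s$ at consecutive times $t_s$ and $t_s+1$, and forms
$$g^i=\frac{4\alpha\omega_i}{T}\sum_{s=1}^{T/4}\frac{y^i_{t_s+1}-y^i_{t_s}}{2\beta}\,\Delta^i_s .\tag{1}$$
A member of a follower forms
$$g^i=\sum_j\lambda_{ij}(z^i-\tilde z^{ij}),\tag{2}$$
where $j$ ranges over the sensors of earlier generations.

*2) Signaling.* To broadcast a real symbol $x$, sensor $j$ displays the estimate $z^j+\rho x\mathbf e$ for $m$ steps and then $z^j-\rho x\mathbf e$ for $m$ steps. Here $\mathbf e$ is a fixed unit vector. At other times it displays $z^j$. Using such symbols and Theorem 3 below, the root obtains an approximation $\widehat g^o$ of the sum of the $g^i$ over its cluster. It then sends each member a very accurate copy $\widehat g^i$.

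*3) Update.* With $\mathrm{Pr}$ the projection onto $\mathbb B$,
$$z^i\leftarrow\mathrm{Pr}\big(z^i-\widehat g^i+\gamma(\tilde z^{i,\pi(i)}-z^i)\big).\tag{3}$$
The last term is absent at the root.

### B. Main Assumptions

Fix $d$, a number $\kappa\ge3$, and a finite set $\mathcal P$ of orthogonal projectors in $\mathbb R^d$. Sensor $i$ has known parameters $\Pi_i\in\mathcal P$, $\mu_i\ge0$ and $\bar v_i>0$. Let $0<\delta\le R$.

**1.** The losses are $C^2$, with $\mu_i\Pi_i\preceq\nabla^2f^i_t\preceq\kappa\mu_i\Pi_i$ and $\min f^i_t=f^i_t(\theta_t)=0$.

**2.** The drift satisfies $\|\theta_{t+1}-\theta_t\|\le\delta$, and $\|\nabla f^i_{t+1}(x)-\nabla f^i_t(x)\|\le\kappa\mu_i\delta$ for all $x$.

**3.** The measurement errors satisfy $\mathbb E(v^i_{t+1}-v^i_t)^2\le\bar v_i^2$. They need not be random, centered or mutually independent.

**4.** The sets of active links are i.i.d. in time, with arbitrary dependence within one step. The noises $w^{ij}_t\sim N(0,\sigma_{ij}^2I_d)$ are independent, and $a_{ij}=a_{ji}$.

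**5.** The environment, the seed, the link activity and the link noises are mutually independent.

The *general class* consists of all such environments. The *quadratic class* consists of those with quadratic losses, as in the example of [1].

Assumption 1 is more specific than the convexity assumed in [1]. Some condition of this kind is unavoidable: the assumptions of [1] admit identically zero losses, for which no algorithm can follow $\theta_t$. No result of [1] is used below.

### C. Analysis of the Estimation Accuracy

Define the sensing information of a set $S$ and the *cut function* by
$$A(S)=\lambda_{\min}\Big(\sum_{i\in S}\frac{\mu_i^2}{\bar v_i^2}\Pi_i\Big),\qquad
\Gamma(r)=\min_{\emptyset\ne S\subseteq\mathcal N}\big\{r^2A(S)+a(\partial S)\big\}.$$
Let $L_*$ be the positive solution of
$$L_*^3\,\Gamma(r_*)=\delta,\qquad r_*=\begin{cases}L_*&\text{in the general class},\\R&\text{in the quadratic class}.\end{cases}\tag{4}$$
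Put $L_*=\infty$ if $\Gamma\equiv0$. Define the latency
$$\tau=n\,(n+\ln(R/\delta))/p_{\min}.$$

**Theorem 1.** *Under Assumptions 1–5, in either class,*
$$c\min\{L_*,R\}\ \le\ L_{\rm opt}\ \le\ C\,e^{C_0\sqrt{\ell\ln\ell}}\,(L_*+\delta\tau).$$
*The constants $c,C_0>0$ are absolute, and $C$ depends only on $d,\kappa,\mathcal P$. The upper bound is attained by algorithm (1)–(3), or by the zero estimate when that is already accurate enough. In particular, if $\delta\tau\le L_*\le R$, then $L_*$ determines $L_{\rm opt}$ up to a factor $n^{o(1)}$.*

Call a sensor with $\mu_i=0$ a *linear relay* if its estimate is an affine function of the messages it has received. The coefficients may depend on time, the seed, its link activity and its own measurements. In the algorithm of [1], every sensor with $\mu_i=0$ is a linear relay.

**Theorem 2.** *Under Assumptions 1–5, let $I=\{i:\mu_i>0\}$ be a nonempty proper subset of $\mathcal N$. If all sensors outside $I$ are linear relays, then in either class*
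$$L\ge c\min\Big\{R,\ \big(\delta\max_{i\notin I}\mathcal R(i,I)\big)^{1/3}\Big\}.$$

The upper bound in Theorem 1 rests on a result about the following *ideal channel*. In each slot one sensor $j$ broadcasts a real symbol. Every neighbor $i$ receives it with independent centered Gaussian noise of variance at most $1/a_{ij}$.

Say that a symmetric matrix $\Sigma$ with nonnegative entries *bounds* random inputs $(u_i)$ if $|\mathbb Eu_iu_j|\le\Sigma_{ij}$ for all $i,j$. Write $|\Sigma|=\sum_{i,j}\Sigma_{ij}$.

**Definition 1.** A set $\mathcal C$ of sensors *has load $B$* if for every $\Sigma$ there is a protocol within $\mathcal C$, with a fixed schedule and fresh shared randomness, that does the following whenever $\Sigma$ bounds the inputs.

- Each sensor sends at most $B$ symbols, each with second moment at most $1$.
- Each $i\in\mathcal C$ outputs $\sum_{j\in\mathcal C}u_j+N_i$. The vector $N$ is centered and independent of everything that precedes the call, and $\mathbb EN_i^2\le|\Sigma|$.

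Averaging $\lceil1/\eta\rceil$ calls reduces the variance to $\eta|\Sigma|$. We call this *accuracy $\eta$*.

**Theorem 3.** *If every cut of the undirected subnetwork on $\mathcal C\subseteq\mathcal N$ has conductance at least $1$, then $\mathcal C$ has load $\exp(O(\sqrt{\ell\ln\ell}))$, with an absolute implied constant.*

*Remarks.*

1. In the quadratic class, $L_*=(\delta/\Gamma(R))^{1/3}$. In the general class, up to a factor $2^{1/3}$,
$$L_*\asymp\max_{S\neq\emptyset}\ \min\big\{(\delta/A(S))^{1/5},\ (\delta/a(\partial S))^{1/3}\big\}.$$
Every set of sensors must either locate the minimum by itself or hear enough from outside. For slow drift, Theorem 1 says that there is no other obstruction, up to $n^{o(1)}$.

2. For a fixed network with $\Gamma>0$, the condition $\delta\tau\le L_*\le R$ holds for all small $\delta$. Hence $L_{\rm opt}\to0$ as $\delta\to0$ exactly when every connected component $S$ has $A(S)>0$. Some latency term is necessary, because information moves one hop per step. We do not claim that $\tau$ is sharp.

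3. Theorem 3 does not depend on messages being estimates. If the minimum cut is $a<1$, repeating each symbol $\lceil1/a\rceil$ times gives load $n^{o(1)}/a$. When the noise variances equal $1/a_{ij}$, the cut-set bound [14], [15] requires load of order at least $1/a$.

4. The estimates make brief excursions during signaling. These are included in $L$, and the random starting time makes the bound valid at each sufficiently late instant. We claim no almost-sure bound, and no bound on the cost of computing the protocol offline.

## V. Application to Topology Design

*Gossip and the ring.* Let $n\ge3$. Suppose that all links have unit cost and noise level $\sigma$, that $Q\le1$, and that some sensor has $A(\{i\})=0$. Taking $S=\{i\}$ and $S=\mathcal N$ shows that every topology within the budget has
$$\Gamma(r)\le\min\{r^2A(\mathcal N),\ Q/\sigma^2\}.\tag{5}$$
Uniform gossip on the complete graph, with $p_{ij}=Q/(n-1)$, attains (5), because every proper cut has conductance at least $Q/\sigma^2$. So does the ring with $p_{i,i\pm1}=Q/2$. For slow drift, the two networks therefore track equally well up to $n^{o(1)}$, although their spectral gaps differ by a factor of order $n^2$.

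Suppose the second term in (5) is the smaller one, and consider gossip with error $\varepsilon=n^{o(1)}L_*$. In the $\varepsilon/\delta$ steps available, one link accumulates a signal-to-noise ratio of only $a_{ij}\varepsilon^3/\delta=n^{-1+o(1)}$. The optimal rate is reached although no link carries a bit in that time.

*The price of linear relaying.* On the ring, let one sensor have $\Pi_i=I_d$ and $R^2\mu_i^2/\bar v_i^2\ge Q/\sigma^2$, and let all others be relays. In the quadratic class, for small $\delta$, Theorems 1 and 2 give
$$L_{\rm opt}\le n^{o(1)}(\delta\sigma^2/Q)^{1/3},\qquad L\ge c'(n\,\delta\sigma^2/Q)^{1/3}\ \text{ with linear relays},$$
where $c'>0$ is absolute. No choice of gains or weights closes this gap.

*General costs.* The function $\Gamma(r)$ is concave in the probabilities $p_{ij}$. If the $\Pi_i$ are coordinate projectors, maximizing it over symmetric conductances within the budget is a linear program. Its constraints are checked by $d$ minimum-cut computations. For each coordinate, add one vertex and join it to every sensor that sees this coordinate, with conductance $r^2\mu_i^2/\bar v_i^2$.

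## VI. Conclusion

Under Assumptions 1–5 and slow drift, a minimum cut determines the optimal tracking error of an undirected network up to a subpolynomial factor. Linear relaying can be polynomially worse. We do not know whether the subpolynomial factor can be made polylogarithmic. Directed and unknown networks also remain open.

## Appendix

### A. Lower Bounds

**Lemma 1.** *Let $\varphi:\mathcal N\to[0,1]$ have a nonempty zero set $S$, and let every sensor with $0<\varphi_i<1$ be a linear relay. Let $0<\varepsilon\le R$. Put $r=\varepsilon$ in the general class and $r=R$ in the quadratic class. If*
$$\varepsilon^3\big(r^2A(S)+\mathcal D(\varphi)\big)\le10^{-5}\delta,$$
*then $L\ge\varepsilon/2$.*

*Proof.* **The environment.** Let $u$ be a unit eigenvector attaining $A(S)$, and put $b_i=\Pi_iu$. Divide time into blocks of length $2k$, where $k=\lceil\varepsilon/\delta\rceil$. Set $\theta_t=\vartheta_tu$. In each block, $\vartheta_t$ moves linearly from $0$ to $\pm\varepsilon$ and back, with an independent fair sign.

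In the quadratic class take $f^i(x;\vartheta)=\mu_i\|\Pi_i(x-\vartheta u)\|^2$. In the general class use a bounded perturbation of a quadratic, as in [7]:
$$f^i(x;\vartheta)=\mu_i\Big[\|\Pi_ix\|^2-2\psi_i(\vartheta)h_i\sin\frac{\langle b_i,x\rangle}{h_i}\Big]-k_i(\vartheta),$$
$$h_i=4\varepsilon\|b_i\|,\qquad\psi_i(\vartheta)=\frac{\vartheta}{\cos(\vartheta\|b_i\|^2/h_i)} .$$
The sine term is omitted if $b_i=0$. The constant $k_i(\vartheta)$ makes the minimum zero, and it is even in $\vartheta$.

The gradient vanishes at $\vartheta u$. For $|\vartheta|\le\varepsilon$ we have $|\psi_i|\le1.04\varepsilon$ and $|\psi_i'|\le1.1$. Thus the Hessian lies between $\mu_i\Pi_i$ and $3\mu_i\Pi_i$, and Assumptions 1 and 2 hold. In both classes, for $\|x\|\le2R$,
$$|f^i(x;\vartheta)-f^i(x;-\vartheta)|\le17\mu_i\varepsilon r\|b_i\|.\tag{6}$$

Let the $v^i_t$ be independent, with density $\phi(v)=(2/\bar v_i)\cos^2(\pi v/\bar v_i)$ on $|v|\le\bar v_i/2$. Consider two translates $\phi_0,\phi_1$ at distance $s$. The Kullback–Leibler divergence of either from their equal mixture is at most the corresponding $\chi^2$ divergence, which is
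$$\int\frac{(\phi_0-\phi_1)^2}{2(\phi_0+\phi_1)}\le\int(\sqrt{\phi_0}-\sqrt{\phi_1})^2\le s^2\int\big((\sqrt\phi)'\big)^2=\frac{\pi^2s^2}{\bar v_i^2}.\tag{7}$$

**A hybrid record.** Suppose $L<\varepsilon/2$. Fix a block, starting at $t_0$, so late that all subsequent errors are below $\varepsilon/2$. Run two copies of the system, with signs $+$ and $-$ in this block and all other randomness in common. Denote their estimates by $X^{\pm,j}_t$. Since $\|\widehat\theta^j_t\|_2\le2\varepsilon$ under the random sign,
$$\mathbb E\|X^{+,j}_t-X^{-,j}_t\|^2\le16\varepsilon^2 .$$

A *record* consists of the seed and the data of all sensors before time $t_0+k$. Form a hybrid record as follows. Sensor $i$ gets $\varphi_i$ times its messages in copy $+$, plus $1-\varphi_i$ times its messages in copy $-$. It gets the measurements of copy $-$ if $i\in S$, and those of copy $+$ otherwise.

On this record, sensor $j$ computes $X^j_t=\varphi_jX^{+,j}_t+(1-\varphi_j)X^{-,j}_t$. This is immediate when $\varphi_j\in\{0,1\}$, and it follows from linearity otherwise. The hybrid message from $j$ to $i$ is therefore
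$$X^j_t+w^{ij}_t+(\varphi_i-\varphi_j)(X^{+,j}_t-X^{-,j}_t).\tag{8}$$

Let $\mathsf R$ be the law of the record in copy $+$, with one change. After $t_0$, each sensor in $S$ draws each measurement from the equal mixture of its $+$ and $-$ laws.

Apply the chain rule for divergence to the hybrid record. By convexity, we may bound each term by conditioning on the past of both copies. Given that past, the shift in (8) is known and is independent of the current link activity. Only $k-1<\varepsilon/\delta$ steps contribute. By (6)–(8), the divergence of the hybrid record from $\mathsf R$ is at most
$$\frac\varepsilon\delta\Big(289\pi^2\varepsilon^2r^2A(S)+16\varepsilon^2\mathcal D(\varphi)\Big)\le0.03 .$$
The same bound holds for the record of copy $+$, which has no shift.

By Pinsker's inequality, these two records are within total variation $1/4$. A sensor in $S$ has the same data in the hybrid record as in copy $-$. At time $t_0+k$ the two possible minimum points are $\pm\varepsilon u$, so its error is at least $\varepsilon$ with probability at least $3/8$. This contradicts the choice of the block. ∎

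For the lower bound in Theorem 1, take a set $S$ attaining $\Gamma(r_*)$. Let $\varphi$ be the indicator of its complement and $\varepsilon=10^{-2}\min\{L_*,R\}$. No linearity is required, and (4) gives the hypothesis of Lemma 1. If $\Gamma\equiv0$, the hypothesis is trivial.

For Theorem 2, take the $\varphi$ that defines $\mathcal R(i,I)$. Its zero set avoids $I$, so $A(S)=0$. Apply Lemma 1 with $\varepsilon=10^{-2}\min\{R,(\delta\mathcal R(i,I))^{1/3}\}$. ∎

### B. Proof of Theorem 3

In this section all implied constants are absolute. A quantity whose second-moment bound is zero vanishes and is not transmitted.

**Lemma 2 (accurate broadcast).** *Let $\mathcal C$ have load $B$, let one member hold $x$ with $\mathbb Ex^2\le s^2$, and let $0<\eta\le1$. With $O(B\log^2(2/\eta))$ symbols per sensor, every member can obtain $x+N_i$. The vector $N$ is centered and independent of the past, and $\mathbb EN_i^2\le\eta s^2$.*

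*Proof.* Take $s=1$. With a shared uniform $U\in[0,1)$, put $k=\lfloor2^bx+U\rfloor$. Then $2^{-b}(k-U+\frac12)-x$ is uniform on an interval of length $2^{-b}$ centered at zero, independently of the past. Write
$$2^{-b}k=k_0+\sum_{j=1}^b2^{-j}k_j,\qquad k_0\in\mathbb Z,\quad k_j\in\{0,1\}\ \ (j\ge1).$$
Since $|k_0|\le|x|+2$, every digit has second moment at most $9$.

Send each digit $J$ times, where $J\ge3$ is odd. Each time, use a summation with a single nonzero input and noise variance at most $1/100$. A receiver rounds the median of its $J$ values, with ties rounded up. Its error is a function of the noises alone.

By Chebyshev's inequality, the median noise has modulus at least $y\ge\frac12$ with probability at most $2^J(100y^2)^{-J/2}=(5y)^{-J}$. The second moment of a digit error is therefore at most
$$\sum_{j\ge1}(2j-1)(2.5j)^{-J}\le4\cdot2.5^{-J}.$$
The reconstructed value has $L^2$ error at most $2^{-b}+4\cdot2.5^{-J/2}$. Choose $b,J=O(\log(2/\eta))$. To center the error, multiply both the input and the output by a shared random sign. ∎

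**Lemma 3 (gluing).** *Let $\mathcal C_1,\dots,\mathcal C_k$ each have load $B$ and be connected through their overlaps. If every sensor lies in at most $h$ of them, their union has load $O(h\ell^2B)$.*

*Proof.* Choose a root, and order the sets so that each $\mathcal C_j$ contains a sensor $o_j$ that is the root or belongs to an earlier set. Make the new members of $\mathcal C_j$ children of $o_j$. This defines a tree.

Compute subtree sums by processing the sets in reverse order. Among the new members of $\mathcal C_j$, call one with the largest subtree *heavy* and the others *light*. The heavy member sends its sum to $o_j$ by Lemma 2, with $\eta_2=1/(10n)$. The light members deliver their total by one summation in $\mathcal C_j$, with accuracy $\eta_1=1/(10\ell)$.

Put $\chi(s)=(1+\eta_1)^{\log_2s}(1+\eta_2)^s$. We claim that the computed sum over a subtree $Y$ has noise variance at most $(\chi(|Y|)-1)|\Sigma_Y|$, where $\Sigma_Y$ is the corresponding submatrix of $\Sigma$.

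Use induction, with $s=|Y|$. Noises from disjoint subtrees are independent and centered. A light subtree has size at most $s/2$, and $(1+\eta_1)\chi(s/2)\le\chi(s)$. A heavy subtree has size at most $s-1$, and $(1+\eta_2)\chi(s-1)\le\chi(s)$. Hence each light or heavy delivery from a set $Y'$ has total noise variance at most $(\chi(s)-1)|\Sigma_{Y'}|$. The sets $Y'$ are disjoint and $\Sigma$ is nonnegative, so $\sum|\Sigma_{Y'}|\le|\Sigma_Y|$. This proves the claim.

Finally, pass the root's value down the tree by Lemma 2 with $\eta_2$, using one call per set. The final noise variance is at most
$$\big(\chi(n)(1+\eta_2)^n-1\big)|\Sigma|\le(e^{0.3}-1)|\Sigma|\le|\Sigma| .$$
Each set is used for $O(\ell^2)$ calls. ∎

**Lemma 4 (expanders of groups).** *Let $X$ be a family of disjoint groups of sensors, each with load $B$. Fix a symmetric set of links between the groups, with total conductances $a(U,V)$. Let $1\le K\le2^\ell$. Suppose there are masses*
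$$m_U\ge1/K+\sum_{V\ne U}a(U,V),\qquad M=\sum_Um_U\le n^2,$$
*such that, with $\phi=1/(8\ell)$ and $m(Y)=\sum_{U\in Y}m_U$,*
$$a(Y,X\setminus Y)\ge\phi\min\{m(Y),m(X\setminus Y)\}\quad\text{for all }Y\subset X.\tag{9}$$
*Then the union of the groups has load $O(\ell^6(B+K))$.*

*Proof.* Define a stochastic matrix by $P(V,U)=a(U,V)/(2m_V)$ for $U\ne V$. It is lazy and reversible, with stationary law $\pi=m/M$. By (9), its bottleneck ratio is at least $\phi/2$.

Cheeger's inequality says that the spectral gap is at least half the square of this ratio [25]. So the nontrivial eigenvalues lie in $[0,\lambda]$, where $\lambda=1-\phi^2/8$. The spectral decomposition gives
$$\Big|\frac{P^t(V,U)}{m_U}-\frac1M\Big|\le\frac{\lambda^t}{\sqrt{m_Um_V}}\le K\lambda^t.\tag{10}$$
Choose $J=O(\ell^3)$ with $K\lambda^J\le1/(2M)$. Put
$$k_t=1/M+K\lambda^t,\qquad\eta=\frac1{200(J+1)},\qquad E=1200KJ,$$
rounding $E$ up to an integer.

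**One run.** Given weights $\omega_U\geq 0$, let $\zeta_U=\omega_U\sum_{i\in U}u_i$. Let $\Sigma_0$ be the bound on $\zeta$ induced by $\Sigma$, and put $\Sigma_t=P^t\Sigma_0(P^t)^\top$. Define
$$G_0=\Sigma_0,\qquad G_{t+1}=PG_tP^\top+\operatorname{diag}_V\Big(\frac{(Pq_t)(V)}{Em_V}\Big),\qquad q_t(U)=G_t(U,U),$$
and put $\bar G_t=(1+\eta)^{t+1}G_t$.

We maintain the following invariant. After step $t$, each $i\in U$ holds $x^i_t=(P^t\zeta)(U)+N^i_t$. The noise is centered and independent of the inputs, and
$$|\mathbb EN^i_tN^j_t|\le(\bar G_t-\Sigma_t)(U,V)\qquad(i\in U,\ j\in V).\tag{11}$$
In particular, $|\mathbb Ex^i_tx^j_t|\le\bar G_t(U,V)$.

A summation of accuracy $\eta$ in each group establishes (11) for $t=0$. For the next step, each $i\in U$ broadcasts $x^i_t/\bar G_t(U,U)^{1/2}$ a total of $E$ times. A neighbor $j$ thereby gets a copy $\tilde x^{ji}$ with noise variance at most $\bar G_t(U,U)/(Ea_{ij})$. Each $j\in V$ forms
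$$\frac{P(V,V)}{|V|}\,x^j_t+\frac1{2m_V}\sum_{i\notin V}a_{ij}\tilde x^{ji},\tag{12}$$
using the chosen links. The group $V$ then sums these values with accuracy $\eta$.

The coefficients in (12) are nonnegative, and their total from $U$ to $V$ is $P(V,U)$. The new link noise in $V$ has total variance at most
$$\frac1{4m_V^2E}\sum_{U\neq V}a(U,V)\bar G_t(U,U)\le(1+\eta)^{t+1}\frac{(Pq_t)(V)}{Em_V}.$$
Put $G^+=(1+\eta)^{t+1}G_{t+1}$. The noise covariances of the exact group sums are then bounded by $G^+-\Sigma_{t+1}$. The inputs (12) in $V$ have a bound of total at most $G^+(V,V)$. The summations add at most $\eta G^+(V,V)$ within $V$ and nothing between groups. This proves (11) for $t+1$.

**The noise in a run.** Put $b=\Sigma_0m$. By (10), $P^t(V,U)\le k_tm_U$. Unrolling the recursion for $G_t$ gives
$$\Sigma_t(V,V)\le k_t(P^tb)(V),\qquad q_t(V)-\Sigma_t(V,V)\le\frac1E\sum_{s<t}k_{t-1-s}(P^{t-s}q_s)(V).$$
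Since $1/M\le K$ and $\lambda\ge\frac12$,
$$k_{t-1-s}k_s\le3K/M+2K^2\lambda^t\le3Kk_t .$$
Induction on $t\le J$ now yields
$$q_t\le2k_tP^tb,\qquad q_t(V)-\Sigma_t(V,V)\le\frac{6Kt}{E}k_t(P^tb)(V)\le\frac{k_t(P^tb)(V)}{200}.$$
At $t=J$, (10) gives $k_J(P^Jb)(V)\le\frac94\pi^\top\Sigma_0\pi$. Also $(1+\eta)^{J+1}\le1.006$. By (11),
$$\mathbb E(N^i_J)^2\le\tfrac1{12}\,\pi^\top\Sigma_0\pi .\tag{13}$$

**Two runs.** Fix a sensor $o$ in a group $V_0$. First run with $\omega_U=1/P^J(V_0,U)\le2/\pi_U$. By (13), $o$ obtains the exact total plus noise of variance at most $|\Sigma|/3$. Its value has second moment at most $2|\Sigma|$.

Run again with this value as the only input and with $\omega\equiv1$. Each member of $V$ divides its result by $P^J(V,V_0)\ge\pi_{V_0}/2$. By (13), this adds noise of variance at most $2|\Sigma|/3$. Each sensor has sent $O(JB/\eta+JE)=O(\ell^6(B+K))$ symbols. ∎

**The hierarchy.** Replace each $a_{ij}$ by $\min\{a_{ij},1\}$. All cuts of $\mathcal C$ remain at least $1$, and the total conductance is at most $n(n-1)/2$. Put $K=2^{\lceil\sqrt{\ell\log_2\ell}\rceil}$.

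Suppose $\mathcal C$ is partitioned into $q\ge2$ groups of load $B$. Consider the graph of links between groups, with total conductance $W$. Give each group a mass equal to its weighted degree plus $1/K$. Keeping these masses fixed, split the family of groups recursively along cuts that violate (9). Every final piece satisfies Lemma 4.

Charge each cut to the side with fewer groups, in proportion to mass. A group $U$ is charged at most $\ell$ times, and at most $\phi m_U$ each time. Hence the links between pieces have total conductance at most
$$\phi\ell\,(2W+q/K)=W/4+q/(8K).$$

Delete the links inside pieces. Repeat the construction on the same $q$ groups with the remaining links, for $h=\lceil\log_4(n^2K)\rceil=O(\ell)$ rounds in all. The conductance that remains is at most
$$1/(2K)+q/(6K)\le q/(2K).$$

Now merge groups that are connected through the pieces of these rounds. Each sensor lies in $h$ pieces. By Lemmas 3 and 4, the merged groups have load $O(\ell^9(B+K))$.

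No link between two merged groups was deleted. If there are at least two merged groups, each has boundary conductance at least $1$, so there are at most $q/K$ of them.

Start from singletons, which have load $0$. After $\lceil\ell/\log_2K\rceil$ levels, one group remains. Each level multiplies $B+K$ by $O(\ell^9)$, so the final load is at most
$$K\cdot O(\ell^9)^{\lceil\ell/\log_2K\rceil}=\exp\big(O(\sqrt{\ell\ln\ell})\big).\qquad∎$$

### C. Upper Bound in Theorem 1

In this section $O(\cdot)$ hides constants that depend only on $d,\kappa,\mathcal P$. Assume $L_*<\infty$, and put $a_*=\delta/(2L_*^3)$. By (4), every nonempty $S$ satisfies
$$r_*^2A(S)\ge a_*\quad\text{or}\quad a(\partial S)\ge a_* .\tag{14}$$

**Step 1: clusters.** Split $\mathcal N$ recursively along any cut of a current part whose conductance is below $a_*/8$. The final parts are the clusters; they are the strong components of [26].

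Every cut inside a cluster has conductance at least $a_*/8$. A cut has at most $n^2/4$ links, so the links with $a_{ij}\ge a_*/(2n^2)$ connect the cluster. Choose its spanning tree among these links, and let $h_i<n$ be the depth of sensor $i$.

Any $q$ clusters are separated from one another by $q-1$ splits. The total conductance among them is therefore at most $(q-1)a_*/8$. Thus more than half of them are joined to the others by conductance less than $a_*/2$. Apply this to all clusters, call those found generation $1$, remove them, and repeat. There are at most $\ell$ generations.

A cluster $\mathcal C$ is a leader if $r_*^2A(\mathcal C)\ge a_*$, and a follower otherwise. By (14), a follower has conductance $a_{\mathcal C}\ge a_*/2$ to earlier generations. In (2), put $\lambda_{ij}=a_{ij}/a_{\mathcal C}$. The *level* of a leader is $1$, and the level of a follower is its generation number.

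For a leader and $\Pi\in\mathcal P$, let $A_\Pi$ be the sum of $\mu_i^2/\bar v_i^2$ over the members with $\Pi_i=\Pi$. Retain the projectors with $A_\Pi\ge A(\mathcal C)/(2|\mathcal P|)$. The discarded terms of $\sum A_\Pi\Pi$ have total norm at most $A(\mathcal C)/2$. Hence the sum of the retained projectors is positive definite, and it is at least $m_0I_d$ for some $m_0=m_0(\mathcal P)>0$.

Put $\omega_i=\mu_i/(\bar v_i^2A_{\Pi_i})$ if $\Pi_i$ is retained, and $\omega_i=0$ otherwise. Then
$$\sum\omega_i\mu_i\le|\mathcal P|,\qquad\sum\omega_i^2\bar v_i^2=O(r_*^2/a_*).\tag{15}$$
The function $F_t=\sum\omega_if^i_t$ has Hessian between $m_0I_d$ and $\kappa|\mathcal P|I_d$. With $\alpha=1/(\kappa|\mathcal P|)$, a gradient step for $F_t$ contracts the distance to $\theta_t$ by the factor $1-\varrho$, where $\varrho=\alpha m_0$.

**Step 2: parameters.** Fix a sufficiently small constant $\nu=\nu(d,\kappa,\mathcal P)>0$, and put $\gamma=\nu n^{-4}$. Each epoch has a scale $\varepsilon\le R$. Put $\beta=\nu\varepsilon/\sqrt d$ in the general class and $\beta=R/\sqrt d$ in the quadratic class. All measurement points then have norm at most $2R$.

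The cluster sums each coordinate with accuracy $\nu^2/\ell^2$. The root then uses Lemma 2 to achieve
$$\|\widehat g^i-\widehat g^o\|_2\le\gamma\nu\varepsilon/(8n).\tag{16}$$
Step 4 supplies bounds $|\Sigma|=O(\ell^2\varepsilon^2)$ and $\|\widehat g^o\|_2=O(\ell\varepsilon)$ for these calls. By Theorem 3, they need at most $B$ symbols per sensor, for an integer $1\le B\le C'\exp(C_0'\sqrt{\ell\ln\ell})$. Here $C_0'$ is absolute and $C'$ depends only on $d,\kappa,\mathcal P$.

For a sufficiently large constant $C''$, put
$$\varepsilon_*=C''B^2(L_*+\delta\tau),\qquad T=4\Big\lfloor\frac{\nu\varepsilon_*}{4\delta}\Big\rfloor,\qquad\bar s=nB,\qquad m=\Big\lfloor\frac T{4\bar s}\Big\rfloor,$$
$$\rho^2=\frac8{ma_*},\qquad H=\frac{64nR}{\gamma\nu\varepsilon_*}.$$
If $\varepsilon_*\ge R$, the zero estimate suffices. Otherwise the choice of $C''$ ensures
$$\delta T\le\nu\varepsilon_*,\qquad T\ge\nu^{-2},\qquad\frac1{a_*T}\le\frac{\nu^4\varepsilon_*^2}{32dB},\qquad3n\bar s\,e^{-mp_{\min}/8}\le4^{-\bar s}H^{-2}.\tag{17}$$
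For the last inequality, note that $mp_{\min}\ge\nu C''B(n+\ln(R/\delta))/16$.

The scale starts at $R$. After each epoch it changes to $\max\{\varepsilon_*,(1-\gamma/(4n))\varepsilon\}$.

**Step 3: realizing the ideal channel.** A reading $\tilde z^{ij}$ is the average of the first $\lceil Tp_{ij}/4\rceil$ messages in the sensing stage.

The signaling stage has $\bar s$ slots of $2m$ steps, with at most one transmitter in each. In each half of a slot, a receiver averages its first $\lceil mp_{ij}/2\rceil$ messages. It subtracts the two averages, takes the component along $\mathbf e$, and divides by $2\rho$. The base point cancels, leaving the symbol plus Gaussian noise of variance at most $a_*/(8a_{ij})$. This is the ideal channel with conductances $8a_{ij}/a_*$, so Theorem 3 applies to every cluster.

If too few messages arrive, the receiver uses zero. By the Chernoff bound and (17), such a shortage occurs somewhere in an epoch with probability at most $4^{-\bar s}H^{-2}$. The symbol in slot $s$ is clipped to $[-H_s,H_s]$, where $H_s=2^{\bar s-s}H$.

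We compare each real epoch with an *ideal epoch*. It starts from the same base points, has no clipping, and replaces missing messages by fictitious ones with fresh noise. In the ideal epoch $\tilde z^{ij}=z^j+\xi^{ij}$, with independent centered errors satisfying
$$\mathbb E\|\xi^{ij}\|^2\le4d/(Ta_{ij}).\tag{18}$$

**Step 4: the ideal epoch.** Condition on the starting time of the first epoch. Let $t_0$ be the start of the current epoch. The induction hypothesis is that every cluster, of level $k$ and with root $o$, satisfies
$$\|z^o-\theta_{t_0}\|_2\le k\varepsilon,\qquad\|z^i-z^o\|_2\le h_i\nu\varepsilon/n.\tag{19}$$
It holds initially with $\varepsilon=R$. We show that one epoch gives (19) with $(1-\gamma/(4n))\varepsilon$ in place of $\varepsilon$.

*Leaders.* By Assumptions 1 and 2,
$$|f^i_{t+1}(x)-f^i_t(x)|\le\kappa\mu_i\delta(\|x-\theta_t\|+\delta).$$
Taylor's formula then gives, for $t=t_s$,
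$$\frac{y^i_{t+1}-y^i_t}{2\beta}=\langle\nabla f^i_t(z^i),\Delta^i_s\rangle+\frac{v^i_{t+1}-v^i_t}{2\beta}+\chi,$$
$$|\chi|\le\kappa\mu_id\beta+\kappa\mu_i\delta\,\frac{\|z^i-\theta_t\|+\beta\sqrt d+\delta}{2\beta}.$$
The term $\kappa\mu_id\beta$ is absent for quadratic losses. By (17) and (19), $\delta\le\nu^3\varepsilon$ and $\|z^i-\theta_t\|_2\le3\varepsilon$. Hence $\|\chi\|_2=O(\mu_i\nu\varepsilon)$ in both classes.

Write $g^i=\bar g^i+\xi^i$, where $\xi^i$ is the part of (1) due to the measurement errors. The perturbations are independent of the environment and of the base points, and $\mathbb E\Delta\Delta^\top=I_d$. Averaging over $T/4\ge\nu^{-2}/4$ pairs, and using $\delta T\le\nu\varepsilon$ and (19), we obtain
$$\|\bar g^i-\alpha\omega_i\nabla f^i_{t_0}(z^o)\|_2=O(\omega_i\mu_i\nu\varepsilon).$$
Since $\beta\ge\nu r_*/\sqrt d$, (15) and (17) give
$$\sum_i\mathbb E\|\xi^i\|^2=O\Big(\frac{r_*^2}{a_*T\beta^2}\Big)=O(\nu^2\varepsilon^2).$$
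Each $\xi^i$ is orthogonal to $g^j$ and to $\xi^j$ for $j\ne i$, because the perturbations of sensor $i$ are independent and centered. No property of the errors $v^i_t$ beyond Assumptions 3 and 5 is used. Therefore
$$\Big\|z^o-\sum_ig^i-\theta_{t_0}\Big\|_2\le(1-\varrho+O(\nu))\varepsilon .$$

*Followers.* Write $g^i=\bar g^i+\xi^i$ with $\xi^i=-\sum_j\lambda_{ij}\xi^{ij}$. The same orthogonality holds. By (17) and (18),
$$\sum_i\mathbb E\|\xi^i\|^2\le4d/(Ta_{\mathcal C})=O(\nu^2\varepsilon^2).$$
The weights $\lambda_{ij}$ sum to one, and
$$z^o-\sum_ig^i=\sum_{i,j}\lambda_{ij}z^j+\sum_{i,j}\lambda_{ij}(z^o-z^i)-\sum_i\xi^i .$$
The sensors $j$ lie in clusters of level at most $k-1$. Thus this point is within $(k-1+O(\nu))\varepsilon$ of $\theta_{t_0}$ in $L^2$.

*Input bounds.* In both cases we have known bounds $\|\bar g^i\|_2\le b_i$ and $\|\xi^i\|_2\le s_i$, with $\sum b_i=O(\ell\varepsilon)$ and $\sum s_i^2=O(\varepsilon^2)$. Each coordinate of the inputs is therefore bounded by
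$$\Sigma_{ij}=b_ib_j\quad(i\ne j),\qquad\Sigma_{ii}=(b_i+s_i)^2,$$
and $|\Sigma|=O(\ell^2\varepsilon^2)$, as required in Step 2. So all ideal symbols have second moment at most $1$, and the summation error is $O(\nu\varepsilon)$.

The minimum moves by at most $\nu\varepsilon$ during the epoch, and projection is nonexpansive. For small $\nu$, the new ideal root therefore has error at most
$$(k-\varrho/2)\varepsilon.\tag{20}$$

*Disagreement.* Put $D^i=z^i-z^o$ and $\varepsilon'=\nu\varepsilon/n$. By (3), the new $D^i$ has norm at most
$$\|(1-\gamma)D^i+\gamma D^{\pi(i)}+\gamma\xi^{i,\pi(i)}\|+\|\widehat g^i-\widehat g^o\| .$$
The choice of the tree, (17) and (18) give $\gamma\,\mathbb E\|\xi^{i,\pi(i)}\|^2\le\varepsilon'^2/2$. This noise is centered and independent of the base points. Using (16) and (19), the new ideal disagreement for $h_i\ge1$ is at most
$$\Big(\sqrt{(h_i-\gamma)^2+\gamma/2}+\gamma/8\Big)\varepsilon'\le(h_i-3\gamma/8)\,\varepsilon' .\tag{21}$$

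**Step 5: the real epoch.** The real and ideal epochs agree unless a shortage occurs or some ideal symbol exceeds its threshold. By Chebyshev's inequality, this has probability at most
$$4^{-\bar s}H^{-2}+\sum_sH_s^{-2}\le4H^{-2}.$$
All base points lie in $\mathbb B$. Each real base point thus differs from its ideal counterpart by at most $4R/H\le\gamma\varepsilon'/16$ in $L^2$.

Add this to (20), and twice this to (21). Since $k\le\ell\le n$, $h_i<n$ and $\nu$ is small, we obtain (19) at scale $(1-\gamma/(4n))\varepsilon$. This closes the induction. After finitely many epochs the scale is $\varepsilon_*$.

It remains to bound the excursions. The real symbol in slot $s$ is the clipped ideal symbol, unless there is a shortage or an earlier threshold is exceeded. Because the thresholds decrease geometrically, its second moment is at most
$$1+H_s^2\Big(\sum_{s'<s}H_{s'}^{-2}+4^{-\bar s}H^{-2}\Big)\le2 .$$

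Now average over the random starting time. A given late instant has a uniform position within its epoch, so sensor $i$ is transmitting with probability at most $2mB/T$. By (17),
$$\mathbb E\|\widehat\theta^i_t-z^i\|^2\le\frac{2mB}{T}\cdot2\rho^2=\frac{32B}{a_*T}\le\varepsilon_*^2 .$$
By (19) and (17), $\|z^i-\theta_t\|_2\le(\ell+2)\varepsilon_*$. Hence $L\le(\ell+3)\varepsilon_*$. Substituting the definition of $\varepsilon_*$ and the bound on $B$ proves Theorem 1. ∎
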